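# Nearly tight bounds on pure dynamic programming for minimizing the max and sum of vectors of discrete functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workload of $n$ units is divided among $k$ processors, each described by a time function and an energy function tabulated at $m$ equally spaced points. The objectives are the maximum of the times and the sum of the energies. Khaleghzadeh, Manumachu, and Lastovetsky compute the Pareto front by a dynamic program with $O(k^3m^3\log(km))$ operations. We determine how far this can be improved by pure dynamic programs, which use only minimum and addition, in a pattern that may be random but does not depend on the energies. For all $k\ge4$ and $m\ge3$, the optimal worst-case size of such a program is
$$m^2\cdot\min\{2^{k/2},\;k^{3/2}m\},$$
up to factors polylogarithmic in $km$. The lower bound needs no complexity assumption and holds already for linear time functions. It extends to algorithms that merge lists of nondominated partial solutions along a scheme chosen independently of the energies.

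## 1. Introduction

Optimizing a data-parallel application for performance and energy leads to a problem with one *max* objective and one *sum* objective. If processor $i$ receives $x_i$ units of work, the application takes time $\max_i f_i(x_i)$ and consumes energy $\sum_i g_i(x_i)$.

Khaleghzadeh, Manumachu, and Lastovetsky [13] call the discrete version of this problem BOPGVECD. Their algorithm GBOPA stores a partial Pareto front for every suffix of the processors and every workload, and obtains each front by merging earlier ones. For $k$ processors and $m$ equally spaced data points, its complexity is $O(k^3m^3\log(km))$. Their matrix multiplication example has five processors and 450 data points, so the factor $m^3$ is the main concern. On a cluster, the factor $k^3$ matters as well.

Both factors look wasteful. The least energy under one deadline can be computed with $O(k^2m^2)$ operations. There are at most $km$ relevant deadlines, and consecutive ones typically differ by a single data point. One would expect most of the work to be reusable.

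We determine how much of it a pure dynamic program can reuse. Put
$$\Lambda(k,m)=m^2\min\{2^{k/2},\,k^{3/2}m\}.$$
For $k\ge4$, $m\ge3$, and equally spaced data points, this work contributes:

- A lower bound of $\Omega(\Lambda/\log^{5/2}(km))$ additions, for the worst workload $n$, for deterministic and randomized pure dynamic programs (Theorem 4.6). It holds for one fixed family of linear time functions.
- The same bound on the total length of the lists produced, on one explicit instance, by any scheme for merging partial Pareto fronts that is chosen independently of the energies (Corollary 4.7). The recursion of GBOPA is such a scheme.
- Pure dynamic programs showing that the bound is tight up to logarithmic factors (Theorems 5.2 and 5.3). One is deterministic and has size $O(k^22^{k/2}m^2)$. The other is randomized and has size $O(k^{3/2}m^3\log^2(km))$, with a deterministic variant of size $O(k^2m^3)$.

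Thus, for $k\sim\gamma\log_2m$, the optimal size is $m^{2+\min\{\gamma/2,\,1\}+o(1)}$. The cubic dependence on $m$ is avoidable for any fixed number of processors, and it becomes necessary in this model at about $2\log_2m$ processors. For large $k$, the optimal exponent of $k$ is $3/2$.

Section 2 reviews earlier work, and Section 3 defines the problem and the model. Section 4 proves the lower bounds, and Section 5 gives the matching algorithms. Section 6 concludes. Two elementary probability estimates are proved in the Appendix.

## 2. Related work

We review algorithms for the problem, algorithms for its single-objective version, and lower bounds for dynamic programming.

### 2.1. Max–Sum Optimization and Workload Distribution

Sweeping a threshold over the bottleneck objective is a classical way to obtain a max–sum Pareto front; see Hansen [5]. Khaleghzadeh et al. [12] give exact algorithms for workload distribution on heterogeneous platforms, and [13] presents the mathematical problem together with GBOPA. Manumachu et al. [16] study the acceleration of these methods.

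### 2.2. Knapsack and (min,+) Convolution

For one deadline, the problem asks for one entry of the $(\min,+)$ convolution of $k$ sequences. He and Xu [6] and Bringmann and Cassis [2] speed up knapsack algorithms by ordering or splitting the items at random and keeping only partial weights near their expectation. Zhou [19] treats the convolution of many sequences. Our algorithms use random splitting, along with two other known devices: divide and conquer over an offline sequence of updates, as in Eppstein [4], and meeting in the middle [8].

Quadratic lower bounds for knapsack were derived from the hypothesis that $(\min,+)$ convolution needs quadratic time [3]. Alman and Vassilevska Williams [1] recently refuted that hypothesis by an algebraic algorithm, which is not a pure dynamic program.

### 2.3. Lower Bounds for Dynamic Programming

Pure dynamic programs are modelled by tropical circuits; see Jukna [10], and [11] for the randomized model. Schnorr [17] proves a quadratic monotone lower bound for convolution. Jerrum and Snir [9] prove lower bounds by limiting the share of solutions that can pass through one gate. We follow their strategy, combined with Yao's averaging principle [18]. More recent tropical lower bounds include those of Korhonen [15] and of Kluk and Nederlof [14] for graph problems.

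### 2.4. Summary

An argument about one deadline cannot give more than a quadratic bound in $m$. We know of no earlier superquadratic bound for the whole front. The new ingredient here is a distribution of solutions under which a gate can serve only a few deadlines effectively.

## 3. Formulation of the Problem and of the Model

Throughout, $k\ge4$, $m\ge3$, $1\le n\le km$, and $K=\{0,\dots,k-1\}$. We write $x(S)=\sum_{i\in S}x_i$, and likewise for other vectors. The symbol $\log$ denotes the binary logarithm, and all implied constants are absolute.

The input consists of nonnegative functions $F=\{f_i\}_{i\in K}$ and $G=\{g_i\}_{i\in K}$ on $\{0,\dots,m\}$, with $f_i(0)=g_i(0)=0$. A *point* is a pair $(i,x)$ with $i\in K$ and $1\le x\le m$. A *solution* is a vector $X\in\{0,\dots,m\}^k$ with $x(K)=n$. We identify it with its set of points $\{(i,x_i):x_i>0\}$.

**BOPGVECD$(n,k,F,G)$:** over all solutions $X$, minimize
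$$T(X)=\max_{i\in K}f_i(x_i)\qquad\text{and}\qquad E(X)=\sum_{i\in K}g_i(x_i).$$

The operations of GBOPA are counted in [13] for equally spaced points, and we keep this assumption. It cannot simply be dropped: with one arbitrarily placed point per processor, deciding whether a solution exists is Subset Sum.

A *deadline* is the time $f_i(x)$ of a point. Let
$$E^*(t)=\min\{E(X):X\text{ is a solution and }T(X)\le t\},$$
where $\min\emptyset=\infty$. The Pareto front consists of the pairs $(t,E^*(t))$ at which $E^*$ strictly decreases. Computing it therefore amounts to computing $E^*$ at every deadline.

**Definition 3.1.** A *circuit* is a directed acyclic graph whose leaves are variables $g_i(x)$ or constants in $[0,\infty]$. Every other node is a *gate* computing the minimum or the sum of two predecessors. One node is designated as the output for each deadline.

A *pure dynamic program* for $(n,k,F)$ is a probability distribution on finitely many circuits with the following property. For every $G$ and every deadline $t$, the output for $t$ equals $E^*(t)$ with probability at least $1/2$. Its *size* is the largest number of gates in these circuits. It is *deterministic* if it consists of one circuit.

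A program may depend arbitrarily on $n$ and $F$, and it may err in either direction. Let $\mathrm{DP}(k,m)$ be the least size of a program, maximized over $n$ and $F$.

## 4. Lower Bound for Linear Time Functions and Arbitrary Energy Functions

We first describe the argument informally. A gate that contributes to an optimal solution is tied to a set of processors and to their total load. We consider solutions in which a random half of the processors carry the largest load that the deadline allows. A gate computed for an earlier deadline is useless if its set contains one of these processors and that largest load has since increased. Avoiding all of them requires about $2^{k/2}$ different sets. Avoiding only the $d$ most recently changed processors keeps a gate valid for $d$ deadlines. However, we spread the load of those processors over about $dm$ values, which cancels the gain.

### 4.1. Formal Description of the Hard Instances

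Let $F^*$ consist of the linear functions
$$f_i(x)=\Bigl(1+\frac{i}{km}\Bigr)x .$$
Since $x\le f_i(x)<x+1$, the points are ordered by time exactly as they are by their *rank* $\rho(i,x)=kx+i$. In this section we name a deadline by its rank $\tau$.

Fix a program for $(n,k,F^*)$ for each $n\in\{1,\dots,km\}$. Let $N$ be the largest number of sum gates in any of their circuits.

**Tests.** A *test* is a pair $(\tau,X)$, where $\tau$ is a deadline, $X\in\{1,\dots,m\}^k$, and all points of $X$ have rank at most $\tau$. It is applied to the program for $n=x(K)$, with the positive energies
$$g_i(x)=4k^2\kappa(i,x)+\beta(i,x)+\delta(i,x).$$
Here $\kappa(i,x)=2^kx-2^i$, and
$$\beta(i,x)=\begin{cases}0&\text{if }(i,x)\in X,\\-2k&\text{if }\rho(i,x)>\tau,\\1&\text{otherwise.}\end{cases}$$
The numbers $\delta(i,x)\in(0,1/k)$ are the same for all tests. We choose them so that no nontrivial rational combination of them lies in the rational span of $1$ and the finite constants of the circuits. This is possible because that span is countable.

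Extend $\kappa$, $\beta$, $\delta$, and $E$ additively to sets of points. If $U$ has at most one point per processor, then $\kappa(U)$ determines its set of processors, by reduction modulo $2^k$, and hence its total load. Moreover, $-2k^2\le\beta(U)+\delta(U)<k+1$. For two such sets, therefore,
$$\kappa(U)<\kappa(U')\ \Longrightarrow\ E(U)<E(U').\tag{4.1}$$

A circuit *passes* the test if its output for $\tau$ is correct on these energies. The *trace* of the test is the tree obtained by unfolding the circuit from this output. At a sum gate we follow both predecessors. At a minimum gate we follow the first predecessor that attains the minimum.

**Lemma 4.1.** *In the trace of a passed test $(\tau,X)$, the variable leaves are exactly the points of $X$, each occurring once, and all constant leaves are zero.*

*Proof.* Let $Y\ne X$ be a solution that meets the deadline. If $Y$ has a zero entry, then $\kappa(Y)>\kappa(X)$. Otherwise, $\kappa(Y)=\kappa(X)$ and $\beta(Y)\ge1>\delta(X)$. In both cases $E(Y)>E(X)$, so the correct output is $E(X)$.

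The output is also the sum of the leaves of the trace. Comparing the coefficients of the numbers $\delta(i,x)$ proves the first claim. The constant leaves then sum to zero, and they are nonnegative. *End of Proof.*

**Lemma 4.2.** *Fix a circuit. Let $v$ be a node that occurs in the trace of some passed test, and let $\tau_0(v)$ be the least deadline of such a test. There are a set $S(v)\subseteq K$ and an integer $s(v)$ such that, in every passed test whose trace contains $v$, the set of points below $v$ has processor set $S(v)$, total load $s(v)$, and all ranks at most $\tau_0(v)$.*

*Proof.* Let $U$ and $U'$ be the sets of points below $v$ in the traces of two passed tests $(\tau,X)$ and $(\tau',X')$. Use the energies of the first test. The value of $v$ equals $E(U)$. It is at most $E(U')$, because replacing a minimum by one of its arguments cannot decrease any value. By (4.1), $\kappa(U)\le\kappa(U')$.

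By symmetry, $\kappa(U)=\kappa(U')$. Hence the two sets have the same processors and the same load.

Still using the energies of the first test, we obtain $0\le\delta(U)\le\beta(U')+\delta(U')$. If $U'$ contained a point of rank greater than $\tau$, the right side would be less than $-2k+(k-1)+1<0$. Taking a first test with $\tau=\tau_0(v)$ completes the proof. *End of Proof.*

**The random test.** Put $h=\lfloor m/3\rfloor\ge m/5$ and $\ell=\max\{0,\lfloor\log(k/32)\rfloor\}$. We draw a test as follows.

1. Choose $\tau$ uniformly from $\{k(2h+1),\dots,k(m+1)-1\}$. This set has at least $km/3$ elements.
2. Define the *cap* of processor $i$ as $c_i=\lfloor(\tau-i)/k\rfloor$ and its *age* as $\alpha_i=(\tau-i)\bmod k$. Then $2h\le c_i\le m$ and $\rho(i,c_i)=\tau-\alpha_i$. The ages are a permutation of $0,\dots,k-1$.
3. Divide the processors into *groups*. For $0\le j<\ell$, group $H_j$ consists of the $2^j$ processors with $2^j-1\le\alpha_i<2^{j+1}-1$. The remaining processors form group $J$. Fewer than $k/32$ processors lie outside $J$.
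4. Give each group an independent *bias*, uniform in $[1/4,3/4]$. Given the biases, choose independent bits $z_i$, where $z_i=1$ with probability equal to the bias of the group of $i$.
5. Independently, choose each $u_i$ uniformly from $\{1,\dots,h\}$, and choose a uniformly random set $\Phi\subseteq K$. Processors in $\Phi$ are *free*, and the others are *pinned*.
6. Set $x_i=u_i+hz_i$ if $i$ is free, and $x_i=c_i$ if $i$ is pinned.

Since $1\le x_i\le c_i$, the pair $(\tau,X)$ is a test.

Let $\mathcal A$ be any event in this experiment. Every test is passed with probability at least $1/2$ over the choice of the circuit. By averaging, we can fix one circuit $\Gamma_n$ for each $n$ so that
$$\Pr[\mathcal A\text{ holds and }\Gamma_{x(K)}\text{ passes}]\ge\tfrac12\Pr[\mathcal A].\tag{4.2}$$
These circuits have at most $kmN$ sum gates in total.

A gate of $\Gamma_n$ is *used* if $x(K)=n$, the test is passed, and the gate lies in its trace. We disregard gates that are never used. If $v$ is used, Lemma 4.2 and the identity $\rho(i,c_i)=\tau-\alpha_i$ give
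$$\tau\ge\tau_0(v),\quad\text{and every }i\in S(v)\text{ with }\alpha_i<\tau-\tau_0(v)\text{ is free.}\tag{4.3}$$

For a sum gate $v$, let $A$ and $B$ be the processor sets of its two predecessors, and let $R=K\setminus(A\cup B)$. These sets partition $K$. If $v$ is used, then $x(A)$, $x(B)$, and $x(R)$ take values that depend only on $v$ and its circuit. We call $v$ a *fork* if it is used and each of $A,B,R$ contains a free processor.

Given $\tau$ and $\Phi$, the loads of disjoint sets that each meet $\Phi$ are independent and uniform modulo $h$. In particular,
$$\Pr[v\text{ is a fork}\mid\tau,\Phi]\le h^{-3}.\tag{4.4}$$

### 4.2. Lower Bound Proof for Few Processors

**Lemma 4.3.** $N=\Omega\bigl(m^2\min\{m,2^{k/2}\}/k\bigr)$.

*Proof.* Let $\mathcal A$ be the event $3\le|\Phi|\le k-1$. Its probability is at least $1/4$ for $k\ge4$. Fix circuits satisfying (4.2), and consider an outcome in $\mathcal A$ in which the test is passed.

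The lowest node of the trace whose processor set contains $\Phi$ is a sum gate. It splits $\Phi$ into nonempty sets $\Phi_1$ and $\Phi_2$, with $|\Phi_1|\ge2$. The lowest node $v_1$ whose set contains $\Phi_1$ is a fork, and $S(v_1)\cap\Phi=\Phi_1$. If $|\Phi_2|\ge2$, we obtain a fork $v_2$ in the same way. Hence one of the following cases occurs.

*Case 1: the set $S(v)$ of some fork $v$ contains a pinned processor.* By (4.3), $0\le\tau-\tau_0(v)<k$. For a fixed gate, this has probability at most $3/m$. By (4.4) and a union bound, Case 1 has probability at most $kmN\cdot3/(mh^3)$.

*Case 2: $\Phi=S(v_1)\cup\{i\}$ for a fork $v_1$ and a processor $i$.* A fixed gate allows at most $k$ sets $\Phi$. So Case 2 has probability at most $kmN\cdot k2^{-k}h^{-3}$.

*Case 3: $\Phi\ne K$ is the disjoint union of $S(v_1)$ and $S(v_2)$ for two forks.* Fix $n$ and two gates of $\Gamma_n$. They prescribe $\Phi$, which has probability $2^{-k}$. They also prescribe the pinned load,
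$$\sum_{i\notin\Phi}c_i=n-s(v_1)-s(v_2).$$
The left side is nondecreasing in $\tau$ and increases strictly when $\tau$ increases by $k$. So at most $k$ deadlines qualify. Finally, the four predecessors have disjoint nonempty sets of free processors with prescribed loads, which has conditional probability at most $h^{-4}$. Thus Case 3 has probability at most $kmN^2\cdot2^{-k}\cdot3/(mh^4)$.

By (4.2), one of the three bounds is at least $1/24$. Therefore
$$N\ge\min\Bigl\{\frac{h^3}{72k},\ \frac{2^kh^3}{24k^2m},\ \frac{2^{k/2}h^2}{\sqrt{72k}}\Bigr\}.$$
The lemma follows from $h\ge m/5$ and $2^{k/2}\ge k$. *End of Proof.*

### 4.3. Lower Bound Proof for Many Processors

In this subsection we assume
$$2^{k/16}\ge k^{5/2}m.\tag{4.5}$$
This forces $k\ge64$, so $\ell\ge1$ and $2^\ell>k/64$. Let $\mathcal A$ be the event $|\Phi|\ge k/2$, whose probability is at least $1/2$. Fix circuits satisfying (4.2).

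We count each sum gate twice, once for each order $(A,B)$ of its predecessors. For such an ordered gate $v$, define its *weight*
$$W_v=\begin{cases}\sqrt{|B\cap\Phi|}&\text{if }v\text{ is a fork and }|A\cap\Phi|\ge k/16,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.4.** *Under (4.5), every ordered gate satisfies $\mathbb E[W_v]=O\bigl(\log k/(k^2mh^3)\bigr)$.*

*Proof.* We may assume $|A|\ge k/16$. Fix $\tau$ and put $d=\tau-\tau_0(v)$. If $d<0$, then $W_v=0$. If $d\ge k$, then (4.3) requires $A\subseteq\Phi$. In that case, (4.4) and (4.5) give
$$\mathbb E[W_v\mid\tau]\le\sqrt k\,2^{-k/16}h^{-3}\le\frac1{k^2mh^3}.$$
For $0\le d<k$, we show that
$$\mathbb E[W_v\mid\tau]=O\Bigl(\frac1{(d+1)kh^3}\Bigr).\tag{4.6}$$
Each deadline has probability at most $3/(km)$, so summing over $d$ then proves the lemma.

Fix $\Phi$, and let $A',B',R'$ be the intersections of $A,B,R$ with $\Phi$. We may assume that they are nonempty and that $|A'|\ge k/16$. We have
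$$x(A)=c(A\setminus\Phi)+u(A')+h\,z(A'),$$
and similarly for $B$ and $R$. The three prescribed loads impose three congruences modulo $h$ on $u$, which hold with probability $h^{-3}$. Given such a $u$, they prescribe $z(A')$, $z(B')$, and $z(R')$.

Given the biases, these three sums are independent. By Lemma 7.1, $z(B')$ then takes each value with probability at most $2/\sqrt{|B'|}$. Hence
$$\mathbb E[W_v\mid\tau,\Phi]\le2h^{-3}\max_{a,r}\Pr[z(A')=a,\ z(R')=r].\tag{4.7}$$

The set $A'\cap J$ has at least $k/32$ elements. Lemma 7.2, with $Y=A'\cap J$ and $Z=A'\setminus J$, gives
$$\Pr[z(A')=a]=O(1/k).\tag{4.8}$$
This proves (4.6) for $d=0$.

For $1\le d<k$, take the largest $j<\ell$ with $2^{j+1}-1\le d$, and put $H=H_j$. All ages in $H$ are less than $d$. If $j<\ell-1$, then $|H|>(d+1)/4$. If $j=\ell-1$, then $|H|>k/128$. In both cases, $|H|\ge(d+1)/128$.

Let $q=|H\cap(A\cup B)|$ and $p=|H\cap R'|$. Lemma 7.2, with $Y=H\cap R'$ and $Z=A'\cup(R'\setminus H)$, gives
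$$\Pr[z(R')=r\mid z(A')=a]\le\frac{11(q+1)}{p+1}.\tag{4.9}$$

It remains to average over $\Phi$. By (4.3), $W_v=0$ unless all $q$ processors of $H\cap(A\cup B)$ are free, which has probability $2^{-q}$. Independently of this event, $p$ is binomial with parameters $|H|-q$ and $1/2$. Thus
$$\mathbb E\Bigl[\frac1{p+1}\Bigr]\le\frac2{|H|-q+1}\le\frac{2(q+1)}{|H|}.$$
Combining this with (4.7)–(4.9), we obtain
$$\mathbb E[W_v\mid\tau]=O\Bigl(\frac{(q+1)^22^{-q}}{|H|\,k\,h^3}\Bigr).$$
Since $(q+1)^22^{-q}$ is bounded, (4.6) follows. *End of Proof.*

**Lemma 4.5.** *Under (4.5), $N=\Omega(k^{3/2}m^3/\log k)$.*

*Proof.* Consider an outcome in which the test is passed and $\phi=|\Phi|\ge k/2$. Walk down the trace from the output. At each sum gate, move to a predecessor that has at least half of the gate's free processors, and order the gate so that this predecessor's set is $A$.

Along the walk, the number of free processors falls from $\phi$ to $1$. Its first value below $\phi$ is at least $\phi/2$. Consider the sum gates at which this number lies strictly between $\phi/4$ and $\phi$ and then drops. Each is a fork with $|A\cap\Phi|\ge\phi/8\ge k/16$. Their drops $|B\cap\Phi|$ add up to at least $\phi/4\ge k/8$. The square root is subadditive, so their weights add up to at least $\sqrt{k/8}$.

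By (4.2) and Lemma 4.4,
$$\frac14\sqrt{k/8}\ \le\ \sum_v\mathbb E[W_v]\ \le\ 2kmN\cdot O\Bigl(\frac{\log k}{k^2mh^3}\Bigr).$$
Since $h\ge m/5$, the lemma follows. *End of Proof.*

**Theorem 4.6.** *Let $k\ge4$ and $m\ge3$. There is a workload $n\le km$ for which every pure dynamic program for $(n,k,F^*)$ contains a circuit with $\Omega(\Lambda(k,m)/\log^{5/2}(km))$ sum gates. Under (4.5), the bound improves to $\Omega(k^{3/2}m^3/\log k)$.*

*Proof.* For each $n$, take a program that minimizes the largest number of sum gates in its circuits. If (4.5) holds, apply Lemma 4.5. Otherwise $k<40\log(km)$, and Lemma 4.3 gives $N=\Omega(\Lambda/k^{5/2})$. *End of Proof.*

### 4.4. Algorithms That Merge Partial Pareto Fronts

GBOPA keeps only nondominated pairs, so its work depends on the energies. We now show that this pruning does not evade the bound.

A *merge scheme* for $(n,k,F)$ is a directed acyclic graph, chosen independently of $G$, in which every node has a path to a root. Each node represents a nonempty family of multisets of points:

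- A leaf represents either one singleton or the empty set.
- A *union node* represents the union of the families of its two predecessors.
- A *product node* represents all combinations of one member from each of its two predecessors.

Every member of the root's family must be a solution. Given $G$, each node stores the list of distinct nondominated (time, energy) pairs of its family.

The recursion analysed in [13], where the operation *Cut* is ignored, is a merge scheme once states without solutions are omitted. Its node for processors $i,\dots,k-1$ and load $w$ is a union, over $x$, of products of a leaf with the node for $i+1,\dots,k-1$ and load $w-x$.

Let $G^*$ consist of the increasing functions given by $g_i(0)=0$ and
$$g_i(x)=2^{k(m+1)}x-2^{kx+i}\qquad(1\le x\le m).$$

**Corollary 4.7.** *Take $n$ from Theorem 4.6. Consider a distribution on finitely many merge schemes for $(n,k,F^*)$ whose root list, for every $G$, is the Pareto front with probability at least $1/2$. For one of these schemes, the lists at the product nodes have total length $\Omega(\Lambda(k,m)/\log^{5/2}(km))$ on the input $G^*$.*

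*Proof.* Fix a scheme and a node $v$. One fixed multiset completes every member of the family of $v$ to a member of the root's family. Hence all members are sets, and they have the same load $w$.

Under $G^*$, a member $U$ has energy $2^{k(m+1)}w-\sum_{(i,x)\in U}2^{\rho(i,x)}$. A member with a larger time has a larger maximum rank, and therefore a strictly smaller energy. Consequently, the list of $v$ has exactly one entry for each element of the set $\Theta_v$ of times occurring in its family.

We build a circuit with a node $(v,t)$ for every $v$ and every $t\in\Theta_v$. For arbitrary $G$, this node computes the least energy of a member of the family of $v$ with time at most $t$. If $v$ has predecessors $v_1,v_2$, let $t_j$ be the largest element of $\Theta_{v_j}$ not exceeding $t$. Then $(v,t)$ is the minimum of $(v_1,t_1)$ and $(v_2,t_2)$ at a union node, and their sum at a product node. A missing argument is replaced by $\infty$. The outputs are read from the root in the same way.

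All outputs are correct whenever the root list is the Pareto front. The number of sum gates equals the total length of the product lists on $G^*$. Theorem 4.6 now applies. *End of Proof.*

## 5. Matching Algorithms for Discrete Functions of Arbitrary Shape

### 5.1. Formal Description of the Algorithms

Let $F$ be arbitrary. Sort the points by time and make them *available* one at a time, in steps $j=1,\dots,km$. Let $V_S^j(s)$ be the least energy of giving total load $s$ to the processors in $S$, using only zero loads and the first $j$ points. Infeasible entries are $\infty$. Then $E^*(t)=V_K^j(n)$, where $j$ is the last step whose point has time at most $t$.

**Algorithm SUBSETS.** Split $K$ into two sets $K_0,K_1$ of size at most $\lceil k/2\rceil$. Maintain $V_S(s)$ for $0\le s\le n$ and for every $S$ contained in $K_0$ or in $K_1$. Initially $V_S(0)=0$ and all other entries are $\infty$. When $(i,x)$ becomes available:

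1. For every maintained $S\ni i$ and every $s$ with $x\le s\le n$, set
$$V_S(s)\gets\min\{V_S(s),\ g_i(x)+V_{S\setminus\{i\}}(s-x)\}.$$
2. Output $\min_s\{V_{K_0}(s)+V_{K_1}(n-s)\}$.

**Algorithm BLOCKS.** For an interval $I$ of steps, let $D(I)$ be the set of processors that receive a point during $I$. The table $V^j_{K\setminus D(I)}$ is the same for all $j\in I$. Let $P_I$ be its restriction to the window $n-m|D(I)|\le s\le n$.

To *absorb* processor $i$ into a table $P$, form the table $s\mapsto\min_x\{P(s-x)+g_i(x)\}$, where $x$ ranges over zero and the available loads of $i$. This raises the lower end of the window by $m$. The procedure DESCEND$(I,P)$ is as follows.

1. If $I=\{j\}$, absorb the one processor of $D(I)$, with the points available at step $j$, and output the entry at $n$.
2. Otherwise, split $I$ into two halves. For each half $I'$, start from $P$ and absorb all processors of $D(I)\setminus D(I')$, with the points available to them during $I'$. Call DESCEND on $I'$ and the resulting table.

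BLOCKS cuts the steps into consecutive blocks $I$ of length $L$, the last possibly shorter. For each block it computes an initial table and calls DESCEND. There are two variants.

- *Deterministic.* Take $L=k$. Compute $P_I$ by the usual recursion over the processors outside $D(I)$, keeping all loads from $0$ to $n$.
- *Randomized.* Take $L=\lfloor\sqrt k\rfloor$, $Q=K\setminus D(I)$, and $\lambda=\sqrt{2\ln(km)}$. Place the processors of $Q$ in uniformly random order at the leaves of a balanced binary tree. A leaf holds the table of its processor, and an inner node holds the $(\min,+)$ convolution of its children's tables. A node with $p$ leaves keeps only the loads $s$ with
$$\bigl|s-np/|Q|\bigr|\le(\lambda+2)m\sqrt p.\tag{5.1}$$
All other entries count as $\infty$. The root's table is used in place of $P_I$.

Once $n$, $F$, and the random choices are fixed, each algorithm is a circuit. Decision vectors are recovered by following the minimizing arguments.

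### 5.2. Correctness Proof

**Theorem 5.1.** *SUBSETS and deterministic BLOCKS output $V_K^j(n)$ for every step $j$. For each $G$, randomized BLOCKS does so for all steps simultaneously with probability at least $1-1/(km)$.*

*Proof.* The update in SUBSETS distinguishes whether the new point is used, and its output enumerates the load of $K_0$. In DESCEND, the absorptions turn $P_I$ into $P_{I'}$, and the last absorption gives $V_K^j(n)$. This proves the deterministic claims.

In the randomized variant, every finite entry is the energy of an admissible assignment, so no output is too small. Fix a step $j\in I$ with a finite optimum, and fix an optimal solution $X$. The output for $j$ is correct if $x(Y)$ satisfies (5.1) for the processor set $Y$ of every tree node.

We have $n-Lm\le x(Q)\le n$ and $|Q|\ge k/2$. If $|Y|=p$, the mean of $x(Y)$ is $x(Q)p/|Q|$. It differs from $np/|Q|$ by at most $Lmp/|Q|\le2m\sqrt p$.

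Hoeffding's inequality [7] states that a sum of $p$ values sampled without replacement from a population in $[0,m]$ deviates from its mean by at least $\lambda m\sqrt p$ with probability at most $2e^{-2\lambda^2}$. Here this equals $2(km)^{-4}$. A union bound over $km$ steps and fewer than $2k$ nodes per step completes the proof. *End of Proof.*

### 5.3. Complexity Proof

**Theorem 5.2.** *SUBSETS has size $O(k^22^{k/2}m^2)$. Deterministic BLOCKS has size $O(k^2m^3)$. Randomized BLOCKS has size $O(k^{3/2}m^3\log^2(km))$.*

*Proof.* SUBSETS performs $km$ steps, each with $O(2^{k/2}km)$ operations.

A call of DESCEND on $I$ performs $O(|I|)$ absorptions, each with $O(|I|m^2)$ operations. Summing over the recursion, a block costs $O(L^2m^2)$ once its initial table is known.

The deterministic variant has $m$ blocks, and each initial table costs $O(k^2m^2)$.

The randomized variant has $O(\sqrt k\,m)$ blocks. By (5.1), a tree node with $p$ leaves costs $O(\lambda^2m^2p)$. Each initial table therefore costs $O(km^2\log k\log(km))$. *End of Proof.*

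**Theorem 5.3.** *For all $k\ge4$ and $m\ge3$, the worst-case size of randomized pure dynamic programs for BOPGVECD with equally spaced points satisfies*
$$\mathrm{DP}(k,m)=\Omega\Bigl(\frac{\Lambda(k,m)}{\log^{5/2}(km)}\Bigr)\qquad\text{and}\qquad\mathrm{DP}(k,m)=O\bigl(\Lambda(k,m)\log^2(km)\bigr).$$

*Proof.* The lower bound is Theorem 4.6. If $2^{k/2}\le k^{3/2}m$, then $k\le3\log(km)$, and SUBSETS gives the upper bound. Otherwise, randomized BLOCKS gives it. *End of Proof.*

## 6. Conclusion

Within randomized pure dynamic programming, the $O(k^3m^3\log(km))$ bound of GBOPA can be lowered to $m^2\min\{2^{k/2},k^{3/2}m\}$ and no further, up to logarithmic factors. The obstruction appears already for processors with constant and almost equal speeds. Discarding dominated partial solutions along a fixed merge scheme does not remove it.

Two limits of the result should be noted. For deterministic programs and large $k$, our bounds leave a gap of about $\sqrt k$, between $k^{3/2}m^3/\log k$ and $k^2m^3$. Also, the lower bound does not cover algorithms that use other operations or that choose their subproblems after inspecting the energies. Some restriction is necessary: for logarithmically many processors and polynomially bounded integer energies, applying the convolution algorithm of [1] at every deadline takes time truly subcubic in $m$.

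## 7. Appendix

Both lemmas concern the bits $z_i$ of Section 4.1, with $\tau$ fixed.

**Lemma 7.1.** *Given the biases, the sum of $p\ge1$ of the bits takes each value with probability at most $2/\sqrt p$.*

*Proof.* A bit of bias $\theta\in[1/4,3/4]$ has a characteristic function of modulus
$$\sqrt{1-4\theta(1-\theta)\sin^2(\xi/2)}\le e^{-\xi^2/27}\qquad(|\xi|\le\pi),$$
where we used $|\sin(\xi/2)|\ge|\xi|/\pi$. By Fourier inversion, each value of the sum has probability at most $\frac1{2\pi}\int_{\mathbb R}e^{-p\xi^2/27}\,d\xi<2/\sqrt p$. *End of Proof.*

**Lemma 7.2.** *Let $Y$ consist of $p\ge0$ processors of one group. Let $Z$ be disjoint from $Y$ and contain at most $q$ processors of that group. Given the bits of $Z$, the sum $z(Y)$ takes each value with probability at most $11(q+1)/(p+1)$.*

*Proof.* Given the bits of $Z$, the bias of the group has a density on $[1/4,3/4]$ proportional to $\theta^a(1-\theta)^b$, with $a+b\le q$. The derivative of its logarithm has absolute value at most $4q$. So the density is within a factor $e$ of its maximum on an interval of length $1/(4(q+1))$. The maximum is therefore at most $4e(q+1)<11(q+1)$. Hence the conditional probability that $z(Y)=y$ is at most
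$$11(q+1)\int_0^1\binom py\theta^y(1-\theta)^{p-y}\,d\theta=\frac{11(q+1)}{p+1}.$$
*End of Proof.*
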